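\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\mathfrak{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ul}{\underline}
\begin{document}

\title{The maximum principle is generically necessary and sufficient for a class of backward systems without concavity in $y$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We treat the control of a multidimensional backward stochastic differential equation with a compact, possibly nonconvex, control set. The coefficients are deterministic, measurable in time, and of class $C^1$ in $(y,z)$ with derivatives bounded by a fixed constant. The Hamiltonian is concave in $z$, and its $z$-derivative does not depend on the control. No concavity is required in $y$ or in the control. For a given terminal value, we find a dense $G_\delta$ set of such coefficients with the following property: for every convex $C^1$ initial cost, exactly one relaxed control satisfies the maximum principle. This control is strict, and it is the unique solution of both the relaxed and the strict problem. An example shows that the conclusion does not hold for all coefficients, and is not even generic among those independent of $z$.
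\end{abstract}

\section{Introduction}

This paper is about the controlled backward stochastic differential equation (BSDE)
\[
dy_t^v=b(t,y_t^v,z_t^v,v_t)\,dt+z_t^v\,dW_t,\qquad y_T^v=\xi .
\]
Here $y^v$ is $n$-dimensional, $W$ is a $d$-dimensional Brownian motion, and the strict control $v$ takes values in a compact set $U\subset\R^m$. One seeks to minimize
\[
J(v)=g(y_0^v)+\E\int_0^T h(t,y_t^v,z_t^v,v_t)\,dt .
\]
In the relaxed problem, $v_t$ is replaced by a probability measure on $U$. In both problems an optimal control maximizes the Hamiltonian $H=p\cdot b-h$ along its adjoint process $p$. We call a control with this property an \emph{extremal}, and we ask when every extremal is optimal.

Necessary conditions for backward systems go back to Peng \cite{Peng} and Dokuchaev and Zhou \cite{DZ}. For forward-backward systems with nonconvex control sets, see Hu \cite{Hu}, Hu, Ji and Xue \cite{HJX} and, for quadratic generators, Hu, Li and Wen \cite{HLW}. The converse results known to us rest on an additional global property. This may be concavity of $H$ jointly in state and control, or of $\max_aH$ in the state \cite{Zhou,FOS}. It may be convexity of a quadratic functional \cite{SWX}, the comparison theorem for scalar equations \cite{EPQ}, or an assumed well-posedness of the optimality system \cite[Chapter 10]{CZ}.

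Our starting point is the paper of S.~Bahlali \cite{B}, which gives necessary and sufficient conditions for the two problems above. Its sufficient condition asks that $H$ be concave in $(y,z)$ for each control. As stated, this is not enough: Remark \ref{ex} is a counterexample to \cite[Theorem 11]{B}. Imposed for all $p$, the hypothesis is also restrictive, since it forces $b$ to be affine in $y$.

Our aim is to show that, for typical coefficients, concavity in $y$ can be dropped altogether. We keep concavity in $z$ and suppose that $H_z$ does not depend on the control. For coefficients with bounded derivatives this means
\[
b=f(t,y,a)+B(t)z,\qquad h=c(t,y,a)+\ell(t,y,z),\qquad \ell\text{ convex in }z .
\]
Deterministic coefficients of this form, measurable in $t$ and $C^1$ in $(y,z)$ with a fixed bound, form a complete metric space $\mathcal D$. Theorems \ref{main} and \ref{strictsuff} give the following.

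\begin{quote}
\emph{Fix $\xi\in L^2$. For all $(b,h)$ in a dense $G_\delta$ subset of $\mathcal D$, and all convex $g\in C^1$, a relaxed or strict control is optimal if and only if it is an extremal. There is exactly one extremal, and it is strict.}
\end{quote}

The horizon and the dimensions are arbitrary. Existence of an optimal control, which is a hypothesis in \cite{B}, is part of the conclusion. The theorem is a category statement and does not decide the question for a prescribed system, although the proof yields explicit examples (Remark \ref{explicit}). Neither the word ``generic'' nor the convexity of $g$ can be removed. We do not know whether the assumptions in $z$ can be.

Baire category has been used to obtain generic existence or uniqueness of \emph{minimizers}, for instance by Zaslavski \cite{Z} and Bressan, Mazzola and Nguyen \cite{BMN}. K.~Bahlali, Mezerdi and Ouknine \cite{BMO} used it for unique solvability of uncontrolled BSDEs. Those results do not exclude non-optimal \emph{extremals}. Indeed, for deterministic systems such extremals can survive every small perturbation (Remark \ref{ex}).

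What removes them here is the variable $z$, since a term of $H$ that is linear in $z$ acts as a noise in the adjoint equation. We cut $[0,T]$ into blocks of length $\Delta$ and insert such terms on a small fraction of each block. The noise makes the attainable set of states and costs uniformly convex, with a modulus of order $\sqrt\Delta$. After the Hamiltonian has been smoothed by fast oscillations in time, the lack of concavity in $y$ costs only a term of order $\Delta$ per block. A backward induction then shows that approximate extremals are nearly optimal.

Two ideas are borrowed. That noise in the forward component gives uniqueness for forward-backward systems, through a gradient bound and an induction over short intervals, comes from Ma, Protter and Yong \cite{MPY} and Delarue \cite{D}; see also \cite{DF}. These works concern uniformly nondegenerate Markovian systems, which ours are not. The final category argument follows the pattern of Lasota and Yorke \cite{LY}.

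Section 2 sets out the two problems and the space $\mathcal D$. Section 3 treats relaxed controls and contains the main proof. Section 4 deduces the results for strict controls and gives the counterexample.

\medskip

We write $\E_t$ for conditional expectation given $\mathcal F_t$, and $^*$ for transposition. The constant $C$ may change from line to line. For $p\in\R^n$ we put
\[
P=(p,-1)\in\R^{n+1},\qquad w(p)=|P|=(1+|p|^2)^{1/2},
\]
and we identify functions of $p$ with functions of $P$. For a measure $q$ on $U$, $\varphi(\cdot,q)$ stands for $\int_U\varphi(\cdot,a)\,q(da)$.

\section{Formulation of the problem}

Let $(\mathcal F_t)$ be the augmented filtration of $W$ on a probability space $(\Omega,\mathcal F,\mathcal P)$. Fix $T>0$, $M>0$ and a nonempty compact set $U\subset\R^m$.

\subsection{The strict control problem}

\begin{definition}
A strict control is a progressively measurable $U$-valued process. The set of strict controls is written $\mathcal U$.
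\end{definition}

Let $X$ be the set of pairs $(b,h):\R^n\times\R^{n\times d}\times U\to\R^n\times\R$ with the following properties.
\begin{itemize}
\item[(A1)] The functions $b,h$ and their first derivatives in $(y,z)$ exist and are continuous in $(y,z,a)$. The values $|b(0,0,a)|$, $|h(0,0,a)|$ and the operator norms of $b_y,b_z,h_y,h_z$ are at most $M$.
\item[(A2)] For all $(y,p,a)$, the function $H=p\cdot b-h$ is concave in $z$, and $H_z$ does not depend on $a$.
\end{itemize}

\begin{remark}
Under (A1), condition (A2) is equivalent to
\begin{equation}\label{form}
b=f(y,a)+Bz,\qquad h=c(y,a)+\ell(y,z),
\end{equation}
with $B$ linear and $\ell$ convex in $z$. Indeed, $p=0$ shows that $h$ is convex in $z$. Letting $p\to\infty$ in opposite directions shows that $b$ is affine in $z$, and its slope cannot depend on $y$ because $b_y$ is bounded. One may take $f=b(y,0,a)$ and $c=h(y,0,a)$.
\end{remark}

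We assume that $(b,h)(t,\cdot)\in X$ for each $t$, with measurable dependence on $t$, that $\xi\in L^2(\mathcal F_T;\R^n)$, and that $g\in C^1(\R^n)$. The strict problem is to minimize $J$ over $\mathcal U$.

\subsection{The relaxed model}

\begin{definition}
A relaxed control is a progressively measurable process whose values are probability measures on $U$. The set of relaxed controls is written $\mathcal R$. Controls equal $dt\otimes\mathcal P$-a.e.\ are identified, and $v\in\mathcal U$ is identified with $\delta_v\in\mathcal R$.
\end{definition}

For $q\in\mathcal R$, the state and the cost are
\begin{gather}
dy_t^q=b(t,y_t^q,z_t^q,q_t)\,dt+z_t^q\,dW_t,\qquad y_T^q=\xi,\label{state}\\
J(q)=g(y_0^q)+\E\int_0^Th(t,y_t^q,z_t^q,q_t)\,dt .\nonumber
\end{gather}
We write $J^\lambda$ for the cost with $g(y)=\lambda\cdot y$. Given $\mu\in\mathcal R$ and $\lambda\in\R^n$, the adjoint process solves the linear equation
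\begin{equation}\label{adj}
-dp_t=H_y(t,y_t^\mu,z_t^\mu,p_t,\mu_t)\,dt+H_z(t,y_t^\mu,z_t^\mu,p_t,\mu_t)\,dW_t,\qquad p_0=\lambda .
\end{equation}

\begin{definition}
The defect of $(\mu,\lambda)$ is
\[
\df(\mu,\lambda)=\E\int_0^T\Big[\max_{a\in U}H(t,y_t^\mu,z_t^\mu,p_t,a)-H(t,y_t^\mu,z_t^\mu,p_t,\mu_t)\Big]dt .
\]
The control $\mu$ is an extremal if $\df(\mu,g_y(y_0^\mu))=0$.
\end{definition}

This is the maximum condition of \cite[Theorem 10]{B}. We compare controls by
\[
\rho(\mu,q)=\E\int_0^T\!\!\iint|a-a'|\,\mu_t(da)\,q_t(da')\,dt .
\]
Note that $\rho(\mu,q)=0$ if and only if $\mu$ and $q$ are the same strict control.

\subsection{The space of coefficients}

Give $X$ the topology of locally uniform convergence of $b,h$ and their first derivatives in $(y,z)$. It is a closed subset of a separable Fr\'echet space, so it has a complete metric $\varrho\le1$. Let $\mathcal D$ be the set of measurable maps $D:[0,T]\to X$, modulo null sets, with the complete metric
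\[
\dist(D,D')=\int_0^T\varrho(D(t),D'(t))\,dt .
\]
A sequence $(D_j)$ is \emph{tight} if, for each $\varepsilon>0$, there is a compact subset of $X$ which every $D_j$ leaves only on a set of times of measure at most $\varepsilon$. Constant sequences are tight, because $X$ is Polish.

We also fix a set $\Xi=\bigcup_k\Xi_k$ of terminal values, where $(\Xi_k)$ is an increasing sequence of compact subsets of $L^2(\mathcal F_T;\R^n)$. It may be a single point, or the set of all Lipschitz functions of finitely many values of $W$.

\section{Necessary and sufficient conditions for relaxed controls}

\subsection{Preliminary results}

Let $(y,z)$ and $(y',z')$ solve BSDEs with terminal values $\xi,\xi'$ and generators $b,b'$ that are $M$-Lipschitz in $y$ and in $z$. The standard estimate \cite[Proposition 3.2]{BDHPS}, localized on events of $\mathcal F_t$, reads
\begin{multline}\label{apriori}
\E_t\Big[\sup_{s\ge t}|y_s-y_s'|^2+\int_t^T|z_s-z_s'|^2ds\Big]\\
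\le C\,\E_t\Big[|\xi-\xi'|^2+\Big(\int_t^T|(b-b')(s,y_s,z_s)|\,ds\Big)^2\Big].
\end{multline}
In particular, uniformly in $D$ and $q$,
\begin{equation}\label{bounds}
|y_t^q|^2+\E_t\int_t^T|z_s^q|^2ds\le C(1+\E_t|\xi|^2).
\end{equation}
Since $|H_y|+|H_z|\le Cw(p)$, the It\^o process $\log w(p_t)$ has bounded coefficients. Hence
\begin{equation}\label{moments}
\E_s\big[(w(p_t)/w(p_s))^r\big]\le C_r\qquad(s\le t,\ r\in\R).
\end{equation}

\begin{lemma}\label{stab}
Let $(D_j)$ be tight and $\dist(D_j,D_j')\to0$. Let $(\xi_j,\lambda_j)$ and $(\xi_j',\lambda_j')$ have a common limit in $L^2\times\R^n$. Suppose that $\mu_j=\mu_j'$ for all $j$, or that $\rho(\mu_j,\mu_j')\to0$. Then the costs associated with $(D_j,\xi_j,\lambda_j,\mu_j)$ and $(D_j',\xi_j',\lambda_j',\mu_j')$ differ by $o(1)$, and so do the defects.
\end{lemma}

\begin{proof}
Let $\varphi$ be $b$, $h$ or one of their first derivatives. Let $x_j,x_j'$ be processes in $\R^n\times\R^{n\times d}$, bounded in $L^2(dt\otimes\mathcal P)$, with $x_j-x_j'\to0$ in measure. Outside a set of small measure, $x_j$ and $x_j'$ lie in a fixed ball and $D_j(t)$ lies in a fixed compact subset of $X$. By equicontinuity,
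\begin{equation}\label{meas}
\sup_a|\varphi_j(t,x_j,a)-\varphi_j'(t,x_j',a)|+|\varphi_j(t,x_j,\mu_j)-\varphi_j'(t,x_j',\mu_j')|\to0
\end{equation}
in measure.

Let $(y_j,z_j)$ and $(y_j',z_j')$ be the two states. At $(y_j,z_j)$, the generators differ by at most
\[
|b_j(t,y_j,0,\mu_j)-b_j'(t,y_j,0,\mu_j')|+|B_j(t)-B_j'(t)|\,|z_j| .
\]
The first term tends to $0$ in $L^2$, by \eqref{meas} and because $|y_j|^2$ is uniformly integrable by \eqref{bounds}. Also $B_j-B_j'$ is deterministic and tends to $0$ in $L^2(0,T)$. So the left side of \eqref{apriori} at $t=0$ tends to $0$.

By \eqref{meas}, the bounded coefficients of the two linear equations \eqref{adj} now differ by terms tending to $0$ in measure. Gronwall's lemma and \eqref{moments} give $p_j-p_j'\to0$ in $L^2$. Thus the differences of the integrands of the costs and of the defects tend to $0$ in measure. They are bounded in $L^{4/3}$, so they tend to $0$ in $L^1$. Finally, $g$ is uniformly continuous on bounded sets.
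\end{proof}

We join the remaining cost to the state by setting
\[
Y_t^q=\Big(y_t^q,\,-\E_t\int_t^Th(s,y_s^q,z_s^q,q_s)\,ds\Big)\in\R^{n+1}.
\]
Thus $P_0\cdot Y_0^q=J^\lambda(q)$ when $p_0=\lambda$.

\begin{lemma}\label{incr}
Let $p$ be the adjoint process of $(\mu,\lambda)$. For $q\in\mathcal R$ put $\hat y=y^q-y^\mu$, $\hat z=z^q-z^\mu$ and
\[
\mathcal E_t=H(t,y_t^q,z_t^q,p_t,q_t)-H(t,y_t^\mu,z_t^\mu,p_t,\mu_t)-H_y\cdot\hat y_t-H_z\cdot\hat z_t ,
\]
with $H_y,H_z$ evaluated as in \eqref{adj}. Then, for $s\le t$,
\[
\E[P_s\cdot(Y_s^q-Y_s^\mu)]=\E[P_t\cdot(Y_t^q-Y_t^\mu)]-\E\int_s^t\mathcal E_r\,dr .
\]
\end{lemma}

\begin{proof}
The drift of $Y^q$ is $(b,h)$. By It\^o's formula, the drift of $P\cdot(Y^q-Y^\mu)$ is therefore $\mathcal E$. Both factors are square integrable semimartingales, so the stochastic integrals have mean zero.
\end{proof}

\begin{lemma}\label{elem}
Let $\phi\ge0$ be a function on $\R^n$ with locally Lipschitz gradient. If $|\phi_p|\le L$ and $|\phi_{pp}|\le L/w$ a.e., then $w|\phi_p|^2\le4L\phi$.
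\end{lemma}

\begin{proof}
Put $p'=p-w(p)\phi_p(p)/(2L)$. Then $|p'-p|\le w(p)/2$, so $w\ge w(p)/2$ on the segment $[p,p']$. Taylor's formula gives
\[
0\le\phi(p')\le\phi(p)-w(p)|\phi_p(p)|^2/(4L),
\]
which is the claim.
\end{proof}

Let $E_{\alpha\beta}$ be the elementary matrices of size $n+1$. Let $\theta_{\alpha\beta}$, for $\alpha\le n$ and $\beta\le n+1$, be independent centered Gaussian variables with variance $\sigma^2\in(0,1]$. Define $\Lambda=\Lambda_-\Lambda_0\Lambda_+$ by
\begin{gather*}
\Lambda_-=I+\sum_{\beta<\alpha}\theta_{\alpha\beta}E_{\alpha\beta},\qquad
\Lambda_+=I+\sum_{\beta>\alpha}\theta_{\alpha\beta}E_{\alpha\beta},\\
\Lambda_0=\operatorname{diag}\big(e^{\theta_{11}-\sigma^2/2},\dots,e^{\theta_{nn}-\sigma^2/2},1\big).
\end{gather*}
The matrix $\Lambda$ preserves the last coordinate. It is a product of $n(n+1)$ \emph{elementary factors}, one for each $\theta_{\alpha\beta}$. Indeed, $\Lambda_-$ is the product of its factors $I+\theta_{\alpha\beta}E_{\alpha\beta}$ in order of increasing $\beta$, and $\Lambda_+$ is the product in order of decreasing $\beta$.

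\begin{lemma}\label{smooth}
If $\psi:\R^n\to\R$ is $L$-Lipschitz, then $\Psi(p)=\E\psi(\Lambda P)$ has a locally Lipschitz gradient, and
\[
|\Psi_{pp}|\le \frac{CL}{\sigma w}\quad\text{a.e.},
\]
where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
By mollification we may assume that $\psi$ is smooth with bounded second derivatives. Fix $p$ and unit vectors $e,e'\in\R^n\times\{0\}$. The matrix $A=eP^*/w^2$ has last row zero, $AP=e$ and $|A|=1/w$. Write
\[
\Lambda_+A\Lambda_+^{-1}=A_-+A_0+A_+ ,
\]
with strictly lower triangular, diagonal and strictly upper triangular parts. Each has last row zero. So there is a vector field $\mathcal X=\sum\gamma_{\alpha\beta}(\theta)\,\partial/\partial\theta_{\alpha\beta}$ with
\[
\mathcal X\Lambda_-=\Lambda_-\Lambda_0A_-\Lambda_0^{-1},\qquad
\mathcal X\Lambda_0=\Lambda_0A_0,\qquad
\mathcal X\Lambda_+=A_+\Lambda_+ .
\]
These formulas give $|\gamma|+|\nabla\gamma|\le C\exp(C|\theta|)/w$ and $\mathcal X\Lambda=\Lambda A$. Hence $\mathcal X(\Lambda P)=\Lambda e$, and Gaussian integration by parts yields
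\begin{align*}
\partial_e\partial_{e'}\Psi(p)&=\E\big[\mathcal X\big(\nabla\psi(\Lambda P)\big)\cdot\Lambda e'\big]\\
&=\sum_{\alpha,\beta}\E\Big[\nabla\psi(\Lambda P)\cdot\Big(\frac{\theta_{\alpha\beta}}{\sigma^2}-\frac{\partial}{\partial\theta_{\alpha\beta}}\Big)(\gamma_{\alpha\beta}\Lambda e')\Big].
\end{align*}
The last sum is bounded by $CL/(\sigma w)$.
\end{proof}

Call an element of $X$ \emph{regular} if it satisfies (A1) with a constant less than $M$ and has a representation \eqref{form} in which
\begin{itemize}
\item $f$ and $c$ are bounded;
\item $f,c,\ell$ have bounded first and second derivatives in $(y,z)$;
\item $\ell+K|y|^2$ is convex in $(y,z)$ for some $K\ge0$.
\end{itemize}

\begin{lemma}\label{dense}
Step functions on uniform partitions of $[0,T]$ with regular values are dense in $\mathcal D$.
\end{lemma}

\begin{proof}
Step functions on uniform partitions are dense, so it suffices to approximate one element $(b,h)\in X$. Take $r$ large and $\varepsilon$ small, and put $M'=(1-\varepsilon)M$. Replace $y$ by its projection on the ball of radius $r$, and multiply by $1-2\varepsilon$. Mollify in $(y,z)$, and add $\varepsilon M((1+|z|^2)^{1/2}-1)$ to $h$.

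The result has the form \eqref{form}, with $f_1,c_1$ bounded and with bounded first and second derivatives. It is $M'$-Lipschitz in $y$ and in $z$. The $z$-Hessian of $\ell_1$ is uniformly positive for $|z|\le r$. Hence $\ell_1+K|y|^2$ is convex on $\R^n\times\{|z|\le r\}$ for large $K$. Replace $\ell_1$ by
\[
\ell_2(y,z)=\min_{|z'|\le r}\{\ell_1(y,z')+M'|z-z'|\}.
\]
This changes nothing for $|z|\le r$, and $c_1+\ell_2$ is still $M'$-Lipschitz in $y$ and in $z$. The function $\ell_2+K|y|^2$ is convex everywhere, as a partial minimum of a convex function. A second mollification gives a regular element, provided both mollification radii are small compared with $\varepsilon$. It tends to $(b,h)$ as $r\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsection{Necessary conditions for relaxed controls}

We need the necessary condition of \cite{B} for minimizing sequences. The proof is the convex perturbation used there.

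\begin{theorem}[Necessary conditions for relaxed controls]\label{nec}
Let $D\in\mathcal D$, $\xi\in L^2$ and $g\in C^1$. If $J(\mu_j)\to\inf_{\mathcal R}J$, then $\df(\mu_j,g_y(y_0^{\mu_j}))\to0$. In particular, an optimal relaxed control is an extremal.
\end{theorem}

\begin{proof}
Let $\df_j$ denote the defect. Choose positive $\varepsilon_j\to0$ with $J(\mu_j)\le\inf J+\varepsilon_j^2$. By measurable selection, some $v_j\in\mathcal U$ attains the maximum in the definition of $\df_j$. Apply Lemma \ref{incr} to $\mu_j$ and $q_j=(1-\varepsilon_j)\mu_j+\varepsilon_j\delta_{v_j}$. By \eqref{apriori}, $\hat y_0$ and the $L^2$ norms of $\hat y,\hat z$ are $O(\varepsilon_j)$.

The process $\mathcal E$ is the sum of
\[
\varepsilon_j\big[H(t,y^{q_j},z^{q_j},p,v_j)-H(t,y^{q_j},z^{q_j},p,\mu_j)\big]
\]
and the first order Taylor remainder of $H(t,\cdot,\cdot,p,\mu_j)$. The first term has integral $\varepsilon_j\df_j+O(\varepsilon_j^2)$. The remainder is bounded by $r_jw(p)(|\hat y|+|\hat z|)$, where $r_j$ is bounded and tends to $0$ in measure by \eqref{meas}. Its integral is $o(\varepsilon_j)$, as is the Taylor remainder of $g$. Therefore
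\[
-\varepsilon_j^2\le J(q_j)-J(\mu_j)=-\varepsilon_j\df_j+o(\varepsilon_j),
\]
and $\df_j\to0$.
\end{proof}

\subsection{Sufficient conditions for relaxed controls}

Fix a step function $D$ as in Lemma \ref{dense} and a small $\kappa\in(0,1)$. We construct coefficients $D_j$ near $D$ whose approximate extremals are close to one another. In the construction and in Lemmas \ref{conv} and \ref{block}, $C$ may depend on $D$ and $\kappa$. It does not depend on $N$, $j$, $\xi$, $\lambda$ or the controls.

\medskip\noindent\emph{The averaged Hamiltonian.}
Let $\vartheta=(\eta,\Gamma,\zeta)\in\R^n\times\R^{n\times(n+1)}\times\R^m$. Let $\pi$ be the law under which the three components are independent, with smooth radial densities supported in the Euclidean balls of radius $\kappa$. For each value $(f,B,c,\ell)$ of $D$, define $F^\vartheta=(f^\vartheta,c^\vartheta)$ by the following identity in $p$:
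\[
P\cdot F^\vartheta(y,a)=(p+\Gamma P)\cdot f(y+\eta,a)-c(y+\eta,a)+\zeta\cdot a .
\]
On the support of $\pi$, the difference $F^\vartheta-(f,c)$ and its $y$-derivative are uniformly $O(\kappa)$. So $(f^\vartheta+Bz,c^\vartheta+\ell)\in X$ if $\kappa$ is small. Put
\[
\bar H(y,p)=\int\max_{a\in U}P\cdot F^\vartheta(y,a)\,\pi(d\vartheta).
\]
By rotation invariance, $\Gamma P$ has the law of $w(p)$ times the first column of $\Gamma$. Let $\pi_1,\pi_2,\pi_3$ be the densities of $\eta$, of this column and of $\zeta$. Then $\bar H(y,p)$ is the integral of $\max_a[p'\cdot f(x,a)-c(x,a)+\zeta\cdot a]$ against
\[
\pi_1(x-y)\,w(p)^{-n}\pi_2\Big(\frac{p'-p}{w(p)}\Big)\,\pi_3(\zeta)\,dx\,dp'\,d\zeta .
\]
The maximum is $O(w(p))$ on the support of this kernel. A $y$-derivative of the kernel costs a constant, and a $p$-derivative costs $C/w(p)$. Hence
\begin{equation}\label{Hbar}
|\bar H_p|+|\bar H_{yp}|\le C,\qquad|\bar H_{pp}|\le C/w,\qquad|\bar H_{yy}|\le Cw .
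\end{equation}

\medskip\noindent\emph{The coefficients $D_j$.}
Let $N$ be a large multiple of the number of steps of $D$. Put
\[
\Delta=\frac TN,\qquad t_i=i\Delta,\qquad s_i=t_{i+1}-\kappa\Delta,\qquad\sigma^2=\frac{M^2\kappa\Delta}{n(n+1)}\le1 .
\]
Call $I_i=[t_i,s_i)$ an \emph{active interval} and $[s_i,t_{i+1})$ a \emph{window}. Divide each window into $n(n+1)$ equal \emph{slots}. Label them by the indices $(\alpha,\beta)$ of the elementary factors of $\Lambda$, with the rightmost factor first in time. Divide every active interval and every slot into $2^j$ equal \emph{cells}.

On an active interval, let
\[
D_j(t)=(f^{\vartheta(t)}+Bz,\;c^{\vartheta(t)}+\ell),
\]
where $\vartheta(\cdot)$ is a Borel function with values in the support of $\pi$ that carries the normalized Lebesgue measure of each cell to $\pi$.

On the slot $(\alpha,\beta)$, let $D_j(t)$ be the element of $X$ with Hamiltonian
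\[
H=-M\varsigma(t)P_\beta z_{\alpha1},
\]
where $\varsigma=1$ on the first half of each cell and $\varsigma=-1$ on the second half. On this slot, \eqref{adj} reads $dP=M\varsigma E_{\alpha\beta}P\,dW^1$. Therefore
\begin{equation}\label{kick}
P_{t_{i+1}}=\Lambda P_{s_i},\qquad\text{with}\quad\theta_{\alpha\beta}=M\int_{\text{slot }(\alpha,\beta)}\varsigma\,dW^1 .
\end{equation}

The $D_j$ take values in one compact subset of $X$. Also $\dist(D_j,D)\to0$ as $\kappa\to0$, uniformly in $N$ and $j$. Since the control enters only through bounded terms, \eqref{apriori} gives
\begin{equation}\label{diam}
|Y_t^q-Y_t^{q'}|\le C\qquad(q,q'\in\mathcal R).
\end{equation}
Let $\mathcal G_j$ be generated by the values of $W$ at all endpoints of cells. These $\sigma$-fields increase to $\mathcal F_T$. As $\varsigma$ has mean zero on each cell, the Gaussian vector $\theta$ in \eqref{kick} is independent of $\mathcal F_{s_i}\vee\mathcal G_j$.

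\medskip

In the next three lemmas the coefficients are $D_j$ and the terminal value $\xi_j$ is $\mathcal G_j$-measurable, with $(\xi_j)$ bounded in $L^2$. The vector $\lambda$ is fixed, and $j$ may run through a subsequence. Given $\mu$ and its adjoint process $p$, put
\[
G_i(q)=\E[P_{t_i}\cdot Y_{t_i}^q]-\inf_{q'\in\mathcal R}\E[P_{t_i}\cdot Y_{t_i}^{q'}],\qquad
\mathcal B_i(q)=\E\big[w(p_{s_i})|\hat y_{s_i}|^2\big].
\]
Note that $G_N=0$ and $G_0(q)=J^\lambda(q)-\inf_{\mathcal R}J^\lambda$.

\begin{lemma}\label{conv}
For all $\mu,q\in\mathcal R$ and $i<N$,
\[
\mathcal B_i(q)\le\frac C\sigma\big(G_{i+1}(q)+G_{i+1}(\mu)\big).
\]
\end{lemma}

\begin{proof}
Put $s=s_i$ and $t=t_{i+1}$. We may work on Wiener space, where conditional expectations are integrals over the future increments. Consider the relaxed controls on $[t,T]$ that are adapted to $W_\cdot-W_t$. Choose a sequence $(q^k)$ that is dense among them for convergence in measure.

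Freeze the path of $W$ up to time $t$. Then \eqref{state} becomes a BSDE on $[t,T]$ driven by $W_\cdot-W_t$, with a control of the above kind. Its solution is continuous in the control, by \eqref{apriori}. So for each $q$, almost surely, $Y_t^q$ lies in the closure of $\{Y_t^{q^k}:k\ge1\}$. The coefficients are deterministic, so $Y_t^{q^k}$ depends on the frozen path only through $\xi_j$. It is therefore $\mathcal G_j$-measurable.

Define the random functions
\[
V(p)=\inf_kP\cdot Y_t^{q^k},\qquad\psi^q(p)=P\cdot Y_t^q-V(p).
\]
Then $\psi^q\ge0$, and $\psi^q$ is $C$-Lipschitz by \eqref{diam}. Given $\varepsilon>0$, one may use on $[t,T]$ the first $q^k$ with $P_t\cdot Y_t^{q^k}\le V(p_t)+\varepsilon$, since this choice is $\mathcal F_t$-measurable. Hence the infimum in $G_{i+1}$ equals $\E V(p_t)$, and $G_{i+1}(q)=\E\psi^q(p_t)$.

Now put $\phi^q(p)=\E_s\psi^q(\Lambda P)$. This function is nonnegative and $C$-Lipschitz, and \eqref{kick} gives
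\[
\E\phi^q(p_s)=G_{i+1}(q).
\]
On the window $H=H_z\cdot z$ and $H_y=0$. So It\^o's formula gives $\E_s[\Lambda P\cdot Y_t^q]=P\cdot Y_s^q$ for every $p$ and $q$. Consequently
\begin{equation}\label{affine}
\phi^q(p)=P\cdot(Y_s^q-Y_s^{q^1})+\E_s\psi^{q^1}(\Lambda P).
\end{equation}
The function $\psi^{q^1}$ is $\mathcal G_j$-measurable, and $\Lambda$ is independent of $\mathcal F_s\vee\mathcal G_j$. We may thus integrate first in $\Lambda$ and apply Lemma \ref{smooth}. This gives $|\phi^q_{pp}|\le C/(\sigma w)$. By Lemma \ref{elem},
\[
w|\phi^q_p|^2\le C\phi^q/\sigma .
\]
By \eqref{affine}, $\hat y_s=\phi^q_p-\phi^\mu_p$ at every point. Evaluate at $p_s$ and take expectations.
\end{proof}

For $t\in I_i$, let $\ul t$ be the left endpoint of its cell, and let $\langle\cdot\rangle$ be the time average over that cell. Define
\[
R_t^q(y,p)=\bar H(y,p)-P\cdot\big\langle F^{\vartheta(\cdot)}(y,q_\cdot)\big\rangle .
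\]
Since $\vartheta(\cdot)$ has law $\pi$ on the cell, $R^q_t\ge0$ everywhere. We abbreviate $x=y^\mu_{\ul t}$, $x'=y^q_{\ul t}$, $\ul p=p_{\ul t}$ and $\ul w=w(\ul p)$, and set
\[
\mathcal I_i(q)=\E\int_{I_i}\ul w\,|x'-x|^2dt,\qquad\mathcal A_i(q)=\E\int_{I_i}R_t^q(x',\ul p)\,dt .
\]

\begin{lemma}\label{block}
Let $N$ be large and fixed, and let $\mu=\mu_j$ satisfy $\df(\mu_j,\lambda)\to0$. Then, as $j\to\infty$, uniformly in $q\in\mathcal R$,
\[
\E\int_{I_i}\mathcal E_t\,dt\le C\Delta\,\mathcal B_i(q)-\mathcal I_i(q)-\tfrac12\mathcal A_i(q)+o(1).
\]
\end{lemma}

\begin{proof}
i) \emph{Freezing on cells.} The drift and diffusion coefficients of $y^q$ and $p$ are bounded in $L^2$. Hence, uniformly in $q$,
\begin{equation}\label{freeze}
\E\int_{I_i}\big(|y_t^q-y_{\ul t}^q|^2+|p_t-\ul p|^2\big)dt=o(1).
\end{equation}
The terms $Bz$ and $\ell$ cancel in the defect. Replacing $(y^\mu_t,p_t)$ there by $(x,\ul p)$ and averaging over cells, we obtain
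\begin{equation}\label{small}
\E\int_{I_i}R_t^\mu(x,\ul p)\,dt=o(1).
\end{equation}
By \eqref{Hbar} we have $|R^q_{yy}|\le Cw$, $|R^q_p|\le C$ and $|R^q_{pp}|\le C/w$. As $R^q\ge0$, Taylor's formula in $y$ and Lemma \ref{elem} give
\begin{equation}\label{grad}
|R^q_y|^2\le CwR^q,\qquad w|R^q_p|^2\le CR^q .
\end{equation}

ii) \emph{Estimate of $\mathcal E$.} The term $Bz$ contributes nothing to $\mathcal E$. The term $\ell$ contributes at most $K|\hat y|^2$, because $\ell+K|y|^2$ is convex. In the contribution of $F^\vartheta$, replace $(y^\mu_t,y^q_t,p_t)$ by $(x,x',\ul p)$ and average over cells. By \eqref{diam} and \eqref{freeze}, the integral changes by $o(1)$. With all functions evaluated at $\ul p$, the integrand becomes
\[
(\bar H-R^q)(x')-(\bar H-R^\mu)(x)-(\bar H-R^\mu)_y(x)\cdot(x'-x).
\]
By \eqref{Hbar} and \eqref{grad}, this is at most $C\ul w|x'-x|^2-R^q(x')+2R^\mu(x)$. Using \eqref{small}, we get
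\begin{equation}\label{first}
\E\int_{I_i}\mathcal E_t\,dt\le C\mathcal I_i-\mathcal A_i+o(1).
\end{equation}

iii) \emph{Estimate of $\mathcal I_i$.} Put
\[
\chi_t=\big\langle f^{\vartheta}(x',q)-f^{\vartheta}(x,\mu)\big\rangle=(\bar H-R^q)_p(x',\ul p)-(\bar H-R^\mu)_p(x,\ul p).
\]
By \eqref{Hbar}, \eqref{small} and \eqref{grad},
\begin{equation}\label{chi}
\E\int_{I_i}\ul w\,|\chi_t|^2dt\le C(\mathcal I_i+\mathcal A_i)+o(1).
\end{equation}
Let $\tau\in I_i$ be an endpoint of a cell. Let $\Pi$ be the fundamental matrix of $d\nu=-(B^*\nu)\,dW$ with $\Pi_\tau=I$. Its conditional moments given $\mathcal F_\tau$ are bounded, and It\^o's formula gives
\[
\hat y_\tau=\E_\tau\Big[\Pi_{s_i}^*\hat y_{s_i}-\int_\tau^{s_i}\Pi_t^*\big(f^{\vartheta(t)}(y_t^q,q_t)-f^{\vartheta(t)}(y_t^\mu,\mu_t)\big)dt\Big].
\]
Freezing $\Pi$, $y^q$ and $y^\mu$ on each cell, we find
\[
\hat y_\tau=\E_\tau\Big[\Pi_{s_i}^*\hat y_{s_i}-\int_\tau^{s_i}\Pi_{\ul t}^*\chi_t\,dt\Big]+r_\tau .
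\]
Here $|r_\tau|\le C$, because $f^\vartheta$ is bounded. Also $\E|r_\tau|=o(1)$ uniformly in $\tau$ and $q$, by \eqref{freeze} and the $L^2$ continuity of $\Pi$. Hence $\E[w(p_\tau)|r_\tau|^2]=o(1)$.

For any bounded random vector $Z$ and $t\in[\tau,s_i]$, the Cauchy--Schwarz inequality and \eqref{moments} give
\[
w(p_\tau)\big|\E_\tau[\Pi_t^*Z]\big|^2\le\E_\tau\Big[|\Pi_t|^2\frac{w(p_\tau)}{w(p_t)}\Big]\,\E_\tau\big[w(p_t)|Z|^2\big]\le C\,\E_\tau\big[w(p_t)|Z|^2\big].
\]
Together with \eqref{chi}, this yields
\[
\E\big[w(p_\tau)|\hat y_\tau|^2\big]\le C\mathcal B_i+C\Delta(\mathcal I_i+\mathcal A_i)+o(1).
\]
Take $\tau=\ul t$ and integrate over $I_i$. For small $\Delta$ the term in $\mathcal I_i$ is absorbed, and
\[
\mathcal I_i\le C\Delta\,\mathcal B_i+C\Delta^2\mathcal A_i+o(1).
\]
Add $\mathcal I_i$ to both sides of \eqref{first} and insert this bound on the right. The lemma follows once $C\Delta^2\le1/2$.
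\end{proof}

\begin{lemma}\label{key}
There is $N$, depending only on $D$ and $\kappa$, with the following property. If $\df(\mu_j,\lambda)\to0$, then $J^\lambda(\mu_j)-\inf_{\mathcal R}J^\lambda\to0$. If also $\df(q_j,\lambda)\to0$, then
\[
\limsup_j\rho(\mu_j,q_j)\le\kappa T\operatorname{diam}U .
\]
\end{lemma}

\begin{proof}
The ratio $\Delta/\sigma$ is a constant times $\sqrt\Delta$. We can thus fix $N$ so large that Lemma \ref{block} applies and that, by Lemma \ref{conv}, its term $C\Delta\mathcal B_i(q)$ is at most $\frac12(G_{i+1}(q)+G_{i+1}(\mu_j))$. On the windows $\mathcal E=0$. So Lemma \ref{incr} gives, uniformly in $q$,
\begin{equation}\label{rec}
G_i(\mu_j)+\tfrac12G_{i+1}(q)+\mathcal I_i(q)+\tfrac12\mathcal A_i(q)\le G_i(q)+\tfrac32G_{i+1}(\mu_j)+o(1).
\end{equation}
All terms on the left are nonnegative, and $\inf_qG_i(q)=0$. Hence
\[
G_i(\mu_j)\le\tfrac32G_{i+1}(\mu_j)+o(1).
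\]
Since $G_N=0$ and $N$ is fixed, $G_i(\mu_j)\to0$ for every $i$. The case $i=0$ is the first assertion.

Applied to $q_j$, the first assertion gives $G_0(q_j)\to0$. Now use \eqref{rec} with $q=q_j$ for $i=0,1,\dots$ in turn. It shows that $G_{i+1}(q_j)$, $\mathcal I_i(q_j)$ and $\mathcal A_i(q_j)$ all tend to $0$. As $R^q$ is $Cw$-Lipschitz in $y$, we obtain with \eqref{small}
\begin{equation}\label{both}
\E\int_{I_i}\big(R_t^{\mu_j}+R_t^{q_j}\big)(x,\ul p)\,dt\to0 .
\end{equation}

On a cell of $I_i$, put $S(\vartheta)=\max_a\ul P\cdot F^\vartheta(x,a)$. Fix a unit vector $e\in\R^m$ and $r\in(0,1]$. Let $S^\pm$ be $S$ with $\zeta$ replaced by $\zeta\pm re$. Then $S^\pm(\vartheta)\ge\ul P\cdot F^\vartheta(x,a)\pm re\cdot a$ for all $a$. So for $a,a'\in U$,
\[
r|e\cdot(a-a')|\le S^+(\vartheta)+S^-(\vartheta)-\ul P\cdot F^\vartheta(x,a)-\ul P\cdot F^\vartheta(x,a').
\]
Integrate against $\mu_j\otimes q_j$ and average over the cell:
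\[
r\Big\langle\iint|e\cdot(a-a')|\,d\mu_j\,dq_j\Big\rangle\le\int(S^++S^--2S)\,d\pi+\big(R^{\mu_j}+R^{q_j}\big)(x,\ul p).
\]
Moving the second difference onto the smooth density of $\zeta$ bounds the last integral by $C\ul wr^2$. Integrate over $I_i\times\Omega$ and divide by $r$. Let $j\to\infty$, using \eqref{both}, and then $r\to0$. As $e$ runs through a basis, we see that the active intervals contribute $o(1)$ to $\rho(\mu_j,q_j)$. The windows have total length $\kappa T$.
\end{proof}

\begin{theorem}[Generic sufficiency for relaxed controls]\label{main}
Let $\mathcal D$ be the space of coefficients satisfying (A1) and (A2), and let $\Xi\subset L^2$ be $\sigma$-compact. There is a dense $G_\delta$ set $\mathcal D_0\subset\mathcal D$ such that the following hold for every $D\in\mathcal D_0$ and $\xi\in\Xi$.
\begin{itemize}
\item[(i)] For each $\lambda\in\R^n$, exactly one $\mu\in\mathcal R$ satisfies $\df(\mu,\lambda)=0$. It is a strict control $u^\lambda$, and it is the unique minimizer of $J^\lambda$. If $\lambda_j\to\lambda$ and $\df(\mu_j,\lambda_j)\to0$, then $\rho(\mu_j,u^\lambda)\to0$.
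\item[(ii)] For every $g\in C^1$, an optimal relaxed control exists, and each one is of the form $u^\lambda$.
\item[(iii)] For every convex $g\in C^1$, a relaxed control is optimal if and only if it is an extremal. There is exactly one extremal, and it is strict.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\mathcal C_k=\Xi_k\times\{|\lambda|\le k\}$. Let $\mathcal O_k$ be the set of $D\in\mathcal D$ for which there is $\varepsilon>0$ such that, for all $(\xi,\lambda)\in\mathcal C_k$ and $\mu,q\in\mathcal R$,
\[
\df(\mu,\lambda)\le\varepsilon\ \text{ and }\ \df(q,\lambda)\le\varepsilon\quad\Longrightarrow\quad\rho(\mu,q)\le1/k .
\]
By Lemma \ref{stab} and the compactness of $\mathcal C_k$, the defect is continuous in $D$, uniformly on $\mathcal C_k\times\mathcal R$. So $\mathcal O_k$ is open.

To prove density, take $D$ as in Lemma \ref{dense} and an arbitrarily small $\kappa$ with $\kappa T\operatorname{diam}U<1/k$. Take $N$ from Lemma \ref{key}. It suffices to show that some $D_j$ belongs to $\mathcal O_k$. Otherwise, for each $j$ there are $(\xi_j',\lambda_j)\in\mathcal C_k$ and controls $\mu_j,q_j$ whose defects for $D_j$ are at most $1/j$, while $\rho(\mu_j,q_j)>1/k$. Along a subsequence, $(\xi_j',\lambda_j)\to(\xi,\lambda)$. The variables $\xi_j=\E[\xi\mid\mathcal G_j]$ also converge to $\xi$. Since $(D_j)$ is tight, Lemma \ref{stab} shows that both defects still tend to $0$ for the data $(D_j,\xi_j,\lambda)$. This contradicts Lemma \ref{key}.

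By Baire's theorem, $\mathcal D_0=\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set. Fix $D\in\mathcal D_0$ and $\xi\in\Xi$. For each $\lambda$,
\begin{equation}\label{cauchy}
\rho(\mu,q)\to0\quad\text{as}\quad\df(\mu,\lambda)+\df(q,\lambda)\to0 .
\end{equation}

(i) Let $(\mu_j)$ be a minimizing sequence for $J^\lambda$. By Theorem \ref{nec} and \eqref{cauchy}, $\rho(\mu_j,\mu_l)\to0$ as $j,l\to\infty$, the case $j=l$ included. The barycenters $\bar\mu_j$ therefore converge in $L^1$ to a progressively measurable process $u$, and
\[
\E\int_0^T\!\!\int_U|a-u_t|\,\mu_{j,t}(da)\,dt\le\rho(\mu_j,\mu_j)+\|\bar\mu_j-u\|_{L^1}\to0 .
\]
As $U$ is closed, $u\in\mathcal U$. By Lemma \ref{stab}, $u$ minimizes $J^\lambda$ and has zero defect. By \eqref{cauchy}, it is the only control with zero defect. By Theorem \ref{nec}, it is then the only minimizer. For the last assertion of (i), Lemma \ref{stab} gives $\df(\mu_j,\lambda)\to0$, and \eqref{cauchy} applies.

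(ii) Let $(\mu_j)$ be a minimizing sequence for $J$. By \eqref{bounds}, we may assume that $g_y(y_0^{\mu_j})$ converges to some $\lambda$. Theorem \ref{nec} and (i) give $\rho(\mu_j,u^\lambda)\to0$. So $u^\lambda$ is optimal, by Lemma \ref{stab}. Every optimal control is an extremal, and hence is of the stated form by (i).

(iii) Let $\mu$ be an extremal and $\lambda=g_y(y_0^\mu)$. Then $\mu=u^\lambda$. For $q\ne\mu$, the convexity of $g$ and (i) give
\[
J(q)-J(\mu)\ge J^\lambda(q)-J^\lambda(\mu)>0 .
\]
So an extremal is the unique optimal control. The rest follows from (ii) and Theorem \ref{nec}.
\end{proof}

\begin{remark}
The convexity of $g$ cannot be omitted from (iii). Suppose that $y_0^q$ is not the same for all $q$. Letting $|\lambda|\to\infty$ in $J^\lambda(u^\lambda)\le J^\lambda(q)$ shows that two controls $u^\lambda,u^{\lambda'}$ have different initial states. Choose $g$ with gradients $\lambda,\lambda'$ at these two points, and with values that make the two costs different. Both controls are then extremals, and one is not optimal.
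\end{remark}

\begin{remark}\label{explicit}
The proof also gives explicit systems. Let $D$ be as in Lemma \ref{dense}. Suppose that $\max_a(p\cdot f-c)$ itself has a locally Lipschitz gradient and satisfies \eqref{Hbar}. An example is
\[
n=1,\quad M=2,\quad U=[-1,1],\quad b=\sin y+a,\quad h=\cos y+a^2/2 .
\]
Take $\vartheta\equiv0$, keep one cell per slot, and refine only the active intervals. Then $D_j$ is a step function that does not depend on $j$, and it equals $D$ outside a set of measure $\kappa T$. For large $N$ and any square integrable function $\xi$ of $W_T$, Lemmas \ref{conv} and \ref{block} and the first assertion of Lemma \ref{key} hold with the same proofs. Applied to a constant sequence, they show that every extremal of this system is optimal when $g$ is convex.
\end{remark}

\section{Necessary and sufficient conditions for strict controls}

The results for strict controls follow from Theorem \ref{main}, without the chattering lemma. We write $J_D$ when the coefficients need to be specified.

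\begin{lemma}\label{values}
Let $D\in\mathcal D$, $\xi\in\Xi$ and $g\in C^1$. Let $D^k\in\mathcal D_0$ converge to $D$, and let $u^k\in\mathcal U$ minimize $J_{D^k}$ over $\mathcal R$. Then
\[
\lim_kJ_{D^k}(u^k)=\lim_kJ_D(u^k)=\inf_{\mathcal U}J_D=\inf_{\mathcal R}J_D .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{stab}, $\varepsilon_k=\sup_{\mathcal R}|J_{D^k}-J_D|\to0$. Moreover
\[
\inf_{\mathcal R}J_D\le\inf_{\mathcal U}J_D\le J_D(u^k)\le J_{D^k}(u^k)+\varepsilon_k\le\inf_{\mathcal R}J_D+2\varepsilon_k .
\]
Let $k\to\infty$.
\end{proof}

\subsection{Necessary conditions for strict controls}

For $u\in\mathcal U$, let $p^u$ solve \eqref{adj} with $\mu=\delta_u$ and $\lambda=g_y(y_0^u)$. Then $u$ is an extremal exactly when
\begin{equation}\label{mp}
H(t,y_t^u,z_t^u,p_t^u,u_t)=\max_{a\in U}H(t,y_t^u,z_t^u,p_t^u,a),\qquad dt\otimes\mathcal P\text{-a.e.}
\end{equation}
We first recover the known necessary condition \cite{DZ,B}.

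\begin{theorem}[Necessary conditions for strict controls]\label{strictnec}
Let $D\in\mathcal D$, $\xi\in L^2$ and $g\in C^1$. Every minimizer of $J$ over $\mathcal U$ satisfies \eqref{mp}.
\end{theorem}

\begin{proof}
Take $\Xi=\{\xi\}$. Sequences as in Lemma \ref{values} exist by Theorem \ref{main}. So a minimizer over $\mathcal U$ also minimizes over $\mathcal R$, and Theorem \ref{nec} applies.
\end{proof}

\subsection{Sufficient conditions for strict controls}

\begin{theorem}[Generic sufficiency for strict controls]\label{strictsuff}
Let $\xi\in\Xi$, and let $g\in C^1$ be convex. For every $D$ in the dense $G_\delta$ set $\mathcal D_0$, a strict control minimizes $J$ over $\mathcal U$ if and only if it satisfies \eqref{mp}. Exactly one strict control does so.

If $D\in\mathcal D$ is arbitrary and $D^k\in\mathcal D_0$ converge to $D$, then the extremals of the $D^k$ form a minimizing sequence for $J_D$.
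\end{theorem}

\begin{proof}
By Theorem \ref{main}(iii), exactly one strict control satisfies \eqref{mp}. It minimizes $J$ over $\mathcal R$, hence over $\mathcal U$. The converse is Theorem \ref{strictnec}. The last assertion follows from Lemma \ref{values}.
\end{proof}

\begin{remark}\label{ex}
One cannot in general take $\mathcal D_0=\mathcal D$. Let $n=1$, $T=2$, $M\ge1$, $U=\{-1,1\}$, $\xi=0$ and
\[
b=a\,1_{\{t>1\}},\qquad h=-ay\,1_{\{t\le1\}},\qquad g(y)=y/2 .
\]
For a deterministic relaxed control with barycenter $\bar q$,
\[
J(q)=x\big(\tfrac12-s\big),\qquad\text{where}\quad s=\int_0^1\bar q_t\,dt,\quad x=-\int_1^2\bar q_t\,dt .
\]
Let $u=1$ on $[0,1]$ and $u=-1$ on $(1,2]$. Then $y^u=1$ on $[0,1]$ and $p^u=-1/2$ on $[1,2]$, so \eqref{mp} holds. However, $J(u)=-1/2$ and $J(-u)=-3/2$. Here $g$ is linear and $H$ is affine in $(y,z)$ for each control. So this is also a counterexample to \cite[Theorem 11]{B}.

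The failure persists under all small perturbations that do not involve $z$. Let $D'\in\mathcal D$ be independent of $z$, and so close to these coefficients that its cost satisfies $\sup_{\mathcal R}|J'-J|<1/16$. Minimize $J'$ over the deterministic relaxed controls with $x,s\ge3/4$. This set is compact for stable convergence, and $J'$ is continuous on it because \eqref{state} reduces to an ordinary differential equation. On this set $J\ge-1/2$, and $J\ge-3/8$ where $x=3/4$ or $s=3/4$. Since $J'(u)<-7/16$, a minimizer has $x,s>3/4$.

Its state and adjoint process are deterministic. The perturbation in the proof of Theorem \ref{nec} can therefore be taken deterministic, and it stays in the set. So this minimizer is an extremal. It is not optimal, because its cost exceeds $-9/16$ while $J'(-u)<-1$. Thus generic sufficiency is false within the class of coefficients independent of $z$.
\end{remark}

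\end{document}
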